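\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}

\title{Universal Reluctant Transfer Learning for Individualized Treatment Rules under an Unknown Source--Target Relationship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning methods for individualized treatment rules (ITRs) begin by postulating how the target coefficients are related to the source coefficients, for example through a sparse shift. We determine what it costs to postulate nothing. Our benchmark is an oracle that knows the exact scatter plot of the target coefficients against the source coefficients and lacks only the names of the covariates. In linear models with Gaussian errors, we construct one ITR that, given $\ell$ more target patients, matches the regret of this oracle with leading constant one. Up to logarithms, the remainder is $(N/\ell)^{1/2}$, with a faster rate under a margin condition. Here $N$ counts the boxes, at the resolution of the two studies, that cover the scatter plot, and it is bounded independently of the dimension. The result allows multi-armed treatments and any sub-Gaussian covariates, with regret averaged over relabelings of the coefficients. For exchangeable covariates it holds at every fixed parameter, so the rule competes with every transfer or target-only method that treats covariates symmetrically, however that method is tuned. In a binary treatment setting with $p$ covariates, $n_s$ source patients and of order $n$ target patients, we prove matching bounds: up to logarithms, the worst-case price of not knowing the relationship is $\min\{1,(\min(p,n_s^{1/3})/n)^{1/2}\}$. The guarantees are statistical, and no efficient algorithm is claimed.
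\end{abstract}

\section{Introduction}\label{sec1}

A small site in a multi-site trial rarely has enough patients to estimate an individualized treatment rule (ITR) from many covariates. It can borrow from a larger site, but treatment effects at the two sites need not agree, so borrowing rests on a guess about how they are related. The Reluctant Transfer Learning (RTL) method of \citet{oh} writes the target coefficients as $\beta_t=\beta_s+\theta$ and favors a sparse shift $\theta$. With $p$ coefficients and margin exponent $\eta$, its regret bound in a correctly specified model has order $\{p/\min(n_s,n_t)\}^{(1+\eta)/(2+\eta)}$. This is no smaller than the corresponding bound for the $n_t$ target patients alone. In the simulations of that paper, the gain from transfer varies with the pattern of the shift, and every transfer method deteriorates when the sites have disjoint active interactions. Its authors point to negative transfer as a remaining risk and propose general relationships $\beta_t=f(\beta_s)$ for future work.

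Other transfer methods make other guesses. These include a sparse or $\ell_1$-small difference \citep{bastani,li,huang}, a small angle between coefficient vectors \citep{gu}, and a structured drift of the decision boundary \citep{wangning}. Recent work guards against heterogeneity by shrinkage \citep{wanglin,chen} or studies the cost of adaptation with several sources \citep{chakraborty}. The benchmark in this literature is typically a particular target-only estimator or the minimax rate over a prescribed class. An investigator would like something stronger: to do as well as the best method for whichever relationship actually holds.

Compound decision theory offers such a benchmark, namely an oracle that knows the parameters up to a permutation \citep{robbins,greenshtein,orlitsky}. Strong guarantees are available when each parameter has its own independent observation \citep{jiang,han}, including versions with side information \citep{zhao} and versions based on hierarchical priors \citep{datta}. Regression is harder because every outcome mixes all the coefficients. \citet{weinstein} proposed the permutation oracle as a goal in regression. \citet{mukherjee} and \citet{fan} showed that the distribution of independent random coefficients can be estimated consistently under conditions on the design. We are not aware of a finite-sample guarantee against the permutation oracle for general high-dimensional designs, even without a source sample.

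In this paper we prove such a guarantee for transfer learning, both for the value of the ITR and for prediction. The method, Universal Reluctant Transfer (URT), is reluctant in a different way from RTL. It lets covariates share one profile of source and target coefficients unless the data justify a new profile. We assume no sparsity, no closeness of the sites and no lower bound on the eigenvalues of the design. The main new tool shows that a symmetric analytic function of many vector arguments is nearly maximized at a point with very few distinct arguments. It is an approximate analytic counterpart of the degree principle for symmetric polynomials \citep{timofte,riener,gorlach}. It takes over the role that moment matching plays for mixtures with independent observations \citep{ghosal}.

Section \ref{sec2} defines the oracle and URT and states the oracle inequality. Section \ref{sec3} finds the worst-case price of an unknown relationship in a binary treatment setting. Section \ref{sec4} discusses limitations. All proofs are in the Appendix.

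\section{Universal Reluctant Transfer Learning}\label{sec2}

We observe $n_s$ independent source patients and $n_t$ independent target patients, identically distributed within each site. A patient has covariates $O\in\R^q$, a treatment $A$ in a finite set $\mathcal A$, and an outcome $Y$, with larger outcomes preferred. Treatments are coded by a map $\psi:\mathcal A\to[-1,1]^K$, and the feature vector is
\[
\Phi=\Phi(O,A)=O\otimes\psi(A)\in\R^p,\qquad p=qK.
\]
The working model of \citet{oh} arises when $O$ includes a constant and $\psi$ consists of a constant and treatment dummies. The target $Q$-function is $Q_t(o,a)=\Phi(o,a)^\top\beta_t$, and the source has coefficients $\beta_s$. An ITR $\pi$ has target value $V(\pi)=EQ_t(O,\pi(O))$, which is maximized by $\pi^o(o)\in\arg\max_aQ_t(o,a)$. Ties are broken by a fixed ordering of $\mathcal A$.

Covariate $j$ has $K$ coefficients at each site. We call $b_j=(\beta_{s,j},\beta_{t,j})\in\R^{2K}$ its \emph{profile} and write $b$ for the array with rows $b_1,\dots,b_q$. The covariates are divided in advance into $J$ classes. Typically the constant forms one class and the remaining covariates form another. Let $\G$ be the group of permutations of $\{1,\dots,q\}$ that preserve each class, and let $\sigma b$ be the array with rows permuted by $\sigma\in\G$. The orbit $\G b$ is the unlabeled scatter plot of the profiles in each class.

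The source releases a statistic $U$ of its data, and we assume that its likelihood $g(U\mid\beta_s)$ is available up to a constant factor. One choice is a least squares solution $\hat\beta_s$ together with the empirical Gram matrix $\hat\Sigma_s$. In the model below this is sufficient, with $g\propto\exp\{-n_s(\hat\beta_s-\beta_s)^\top\hat\Sigma_s(\hat\beta_s-\beta_s)/2\}$, and neither covariate distribution needs to be known. If the source distribution of $(O,A)$ is known, $U$ may instead be any fitted coefficient vector alone. Let $\D_i$ consist of $U$ and the first $i$ target patients.

For an estimated rule $\tilde\pi$ and an estimator $\tilde\beta$, define the regret and the prediction error
\[
\Rg(\tilde\pi,b)=E_b\{V(\pi^o)-V(\tilde\pi)\},\qquad
\Ms(\tilde\beta,b)=E_b\{\Phi^\top(\tilde\beta-\beta_t)\}^2,
\]
where $\Phi$ belongs to a new target patient. The regret averaged over relabelings and the \emph{oracle regret} are
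\[
\bar\Rg(\tilde\pi,b)=\frac1{|\G|}\sum_{\sigma\in\G}\Rg(\tilde\pi,\sigma b),\qquad
\Rg_n^*(b)=\inf_{\tilde\pi}\bar\Rg(\tilde\pi,b).
\]
The infimum is over all procedures based on $\D_n$ and is taken separately for each $b$. Define $\bar\Ms$ and $\Ms_n^*$ in the same way. The oracle thus knows the scatter plot exactly. It knows how many coefficients have shifted and by how much, and if $\beta_{t,j}=f(\beta_{s,j})$ for all $j$, it knows $f$ at every source coefficient.

We now define URT. Let $R\ge1$ be a known bound on $\|\beta_s\|_2$ and $\|\beta_t\|_2$, and put
\[
T=3qn_sn_t,\qquad L=\log T,\qquad \lambda=\log\{2q^2(4RT^3+1)^{2K}\}.
\]
Let $\mathcal B$ be the finite set of arrays $c=(c_s,c_t)$ with entries in $T^{-3}\mathbb Z$ and Euclidean norm $\|c\|_2\le2R$. Let $|c|$ be the number of distinct pairs $(\text{class of }j,\,c_j)$. Define a probability distribution on $\mathcal B$ by
\begin{equation}\label{prior}
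\Pi(c)\ \propto\ e^{-\lambda|c|}\big/|\G c|.
\end{equation}
Each distinct profile is charged $\lambda$, and all labelings of a scatter plot are equally likely. Let $\hat\beta^{(i)}$ be the mean of $c_t$ under the weights
\[
\Pi(c\mid\D_i)\ \propto\ \Pi(c)\,g(U\mid c_s)\exp\Big\{-\frac12\sum_{h=1}^i(Y_h-\Phi_h^\top c_t)^2\Big\},
\]
where the sum is over target patients. Fix $1\le\ell\le n_t$, put $n=n_t-\ell$, and draw $I$ uniformly from $\{n,\dots,n_t-1\}$, independently of the data. URT returns
\[
\hat\beta_t=\hat\beta^{(I)},\qquad \hat\pi_t(o)\in\arg\max_{a\in\mathcal A}\Phi(o,a)^\top\hat\beta_t .
\]

Its distance from the oracle is governed by the \emph{box count}
\[
N(b)=\#\big\{(\text{class of }j,\ \lfloor\sqrt{n_s}\,\beta_{s,j}\rfloor,\ \lfloor\sqrt{n_t}\,\beta_{t,j}\rfloor):1\le j\le q\big\},
\]
where floors are taken entrywise. We use the following conditions.

\begin{enumerate}[label=(A\arabic*)]
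\item\label{a1} At each site $Y=\Phi^\top\beta+\varepsilon$, where $\beta$ is that site's coefficient vector, $\|\beta\|_2\le R$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $(O,A)$. The laws of $(O,A)$ do not vary with $b$.
\item\label{a2} For some $M\ge1$, at each site, $E\exp\{(v^\top O)^2/M^2\}\le2$ for all unit vectors $v$.
\item\label{a3} At the target site, $P(A=a\mid O=o)\ge S^{-1}$ for all $(o,a)$.
\item\label{a4} At each site, $(\sigma O,A)$ has the same law as $(O,A)$ for all $\sigma\in\G$. The group $\G$ also acts on the values of $U$, and relabeling the source covariates by $\sigma$ changes $U$ to $\sigma U$.
\end{enumerate}

\noindent\textbf{Remark.} Conditions \ref{a1}--\ref{a3} allow collinear covariates, different covariate distributions at the two sites, and $p$ far larger than both sample sizes. They impose no relation between $\beta_s$ and $\beta_t$. Condition \ref{a4} is used only to remove the average over relabelings. We call a procedure \emph{equivariant} if relabeling the covariates in its input and in the new patient leaves its recommendation unchanged. RTL, Trans-Lasso \citep{li} and the target-only Lasso are examples, provided that any nonunique solutions are selected symmetrically. Throughout, $C$ denotes constants that depend only on $K,R,M,S$ and the margin parameters.

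\begin{theorem}\label{thm1}
Suppose that \ref{a1}--\ref{a3} hold, and let $\Delta=\Delta(b)=N(b)L^{4K^2+2K+2}/\ell$. Then
\begin{equation}\label{mse}
\bar\Ms(\hat\beta_t,b)\le\Ms_n^*(b)+C\Delta .
\end{equation}
Let $\delta_b(o)$ be the gap between the two largest of the numbers $Q_t(o,a)$, $a\in\mathcal A$, equal to zero in case of a tie. Assume that, for some $C_0>0$ and $\eta\ge0$,
\begin{equation}\label{margin}
\frac1{|\G|}\sum_{\sigma\in\G}P\{\delta_{\sigma b}(O)\le\epsilon\}\le C_0\epsilon^\eta\quad\text{for all }\epsilon>0
\end{equation}
at the target site. Then
\begin{equation}\label{regret}
\bar\Rg(\hat\pi_t,b)\le\Rg_n^*(b)+C\Big[\Delta^{1/2}\,\Rg_n^*(b)^{\eta/(2+2\eta)}+\Delta^{(1+\eta)/(2+\eta)}\Big].
\end{equation}
If \ref{a4} also holds, the left sides of \eqref{mse} and \eqref{regret} equal $\Ms(\hat\beta_t,b)$ and $\Rg(\hat\pi_t,b)$.
\end{theorem}

Condition \eqref{margin} is automatic for $\eta=0$ and $C_0=1$, and the remainder in \eqref{regret} is then $C\Delta^{1/2}$. This gives three forms of optimality for the same rule.

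\begin{corollary}\label{cor}
Suppose that \ref{a1}--\ref{a3} hold for all arrays considered, and let $\tilde\pi$ be any procedure based on $\D_n$.
\begin{enumerate}[label=(\alph*)]
\item For every $\G$-invariant distribution $\nu$ of $b$,
\[
\int\Rg(\hat\pi_t,b)\,d\nu\le\int\Rg(\tilde\pi,b)\,d\nu+C\Big(\int\Delta\,d\nu\Big)^{1/2}.
\]
\item If \ref{a4} holds and $\tilde\pi$ is equivariant, then $\Rg(\hat\pi_t,b)\le\Rg(\tilde\pi,b)+C\Delta(b)^{1/2}$ for every $b$.
\item If \ref{a4} holds, then for every $\G$-invariant parameter set $\Theta$,
\[
\sup_{b\in\Theta}\Rg(\hat\pi_t,b)\le\sup_{b\in\Theta}\Rg(\tilde\pi,b)+C\sup_{b\in\Theta}\Delta(b)^{1/2}.
\]
\end{enumerate}
\end{corollary}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[1.] The competitor may be designed with knowledge of $\nu$, of $b$, or of $\Theta$. Taking it to be a target-only method bounds negative transfer. Part (c) covers sparse shifts, $\ell_1$-small shifts, small angles, disjoint supports and any class of coordinatewise maps $f$. If $U$ is the whole source sample, URT still uses only the sufficient statistic, so it competes with methods that have individual-level source data.

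\item[2.] The leading constant is one. The right side of \eqref{regret} is $\{1+o(1)\}\Rg_n^*(b)$ whenever $\Delta^{(1+\eta)/(2+\eta)}=o\{\Rg_n^*(b)\}$.

\item[3.] Always $N(b)\le q$. In addition, whatever the dimension,
\begin{equation}\label{box}
N(b)\le CJ\big\{n_s^{K/(K+2)}+n_t^{K/(K+2)}+(n_sn_t)^{K/(2K+2)}\big\}.
\end{equation}
The count is often far smaller. Suppose that $J$ is fixed, all coefficients are $O(q^{-1/2})$, and $n_s,n_t=O(q)$. Then $N(b)=O(1)$, and $\epsilon^{-2}\,\mathrm{polylog}(q)$ additional patients bring URT within $\epsilon$ of the oracle value. This includes random profiles drawn from any unknown bounded distribution and scaled by $q^{-1/2}$.

\item[4.] Without \ref{a4}, some averaging is unavoidable. If $|O_j|=1+j/q$ almost surely, each covariate reveals its own label, and for every $b$ there is an equivariant procedure with zero regret. For any design satisfying \ref{a2} and any fixed $b$, URT still has $\Ms(\hat\beta_t,b)\le CpL^2/\ell$. With $\ell\asymp n_t$, this is at most the estimation error in the bound of \citet{oh}, up to logarithms.
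\end{itemize}

\section{Binary Treatment Setting}\label{sec3}

We next ask how closely any method can approach the oracle. At both sites, let $O\sim\mathcal N(0,I_p)$ and let $A$ be uniform on $\{-1,1\}$, independently of $O$. Take $K=1$, $\psi(a)=a$, one class and $R=1$, so that $Y=AO^\top\beta+\varepsilon$. The source releases either its whole sample or only $\hat\beta_s=E_{n_s}(\Phi Y)$, where $E_k$ denotes an average over $k$ patients. Conditions \ref{a1}--\ref{a4} hold. Define the price of an unknown relationship by
\[
\Gamma=\inf_{\tilde\pi}\ \sup_{\|\beta_s\|_2,\|\beta_t\|_2\le1}\big\{\Rg(\tilde\pi,b)-\Rg_n^*(b)\big\},
\]
where $\tilde\pi$ may use $U$ and $n_t=2n$ target patients.

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ such that, for all $p,n_s,n\ge1$,
\[
cL^{-1/6}\,\omega\le\Gamma\le CL^{9}\,\omega,\qquad
\omega=\min\Bigg\{1,\sqrt{\frac{\min(p,\,n_s^{1/3})}{n}}\Bigg\}.
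\]
The upper bound is attained by URT with $\ell=n$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[1.] Learning an arbitrary relationship is as hard as learning $\min(p,n_s^{1/3})$ parameters. Up to logarithms, the price vanishes exactly when $n\gg\min(p,n_s^{1/3})$. It increases with $n_s$ because a larger source strengthens the oracle. About $n_s^{1/3}$ coefficients of a unit vector can be told apart by their size alone, and the oracle knows the target coefficient attached to each.

\item[2.] Suppose that $\beta_{t,j}=f(\beta_{s,j})$ for an unknown $1$-Lipschitz function $f$, that all coefficients are $O(p^{-1/2})$, and that $n\le p$. Applying $f$ to each entry of $\hat\beta_s$ gives $\Ms_n^*(b)\le E\|\hat\beta_s-\beta_s\|_2^2\le3p/n_s$. Hence \eqref{mse} yields
\[
\Ms(\hat\beta_t,b)\le\frac{3p}{n_s}+O\Big(L^8\,\frac{1+\sqrt{n_s/p}}{n}\Big),
\]
which is $O(L^8n^{-2/3})$ when $n_s\asymp pn^{2/3}$. A target sample of size polylogarithmic in $p$ then suffices, although the shift $\beta_t-\beta_s$ may be dense and as large as the signal.
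\end{itemize}

\section{Discussion}\label{sec4}

We have shown that one rule can adapt to an arbitrary coordinatewise relationship between source and target coefficients. It matches the best procedure for that relationship with leading constant one, up to a remainder determined by the box count of the scatter plot. For coordinatewise maps, this addresses the problem $\beta_t=f(\beta_s)$ raised by \citet{oh}. Theorem \ref{thm2} also shows when such adaptation is impossible.

The results have several limitations. First, URT is defined by a sum of exponential size. We give no efficient algorithm and report no numerical study. Second, the errors are Gaussian with known variance, and the $Q$-function is correctly specified. Third, the logarithmic exponents grow with $K$ and have not been optimized, so the bounds are not informative at small sample sizes. Finally, URT uses a randomized sample size and is compared with an oracle that has $\ell$ fewer patients. Any $\ell$ is allowed, including $\ell=o(n_t)$, but we do not know whether a similar bound holds at equal sample sizes.

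\section*{Appendix}

We first show that symmetric functions are nearly maximized at arrays with few distinct rows. We deduce that the mixture under $\Pi$ is close in Kullback--Leibler divergence to every mixture over relabelings. The theorems then follow.

For a power series $H=\sum_\alpha h_\alpha x^\alpha$, write $\|H\|_{(u)}=\sum_\alpha|h_\alpha|u^{|\alpha|}$. This norm is submultiplicative.

\begin{lemma}\label{lem1}
Let $m,d\ge1$ be integers, $r=(d+2)^m+1$, and $\mathcal X=[-1/2,1/2]^{q\times m}$. Partition the $q$ rows into cells. Let $F:\mathcal X\to\R$ be continuous and invariant under permutations of the rows within each cell. Suppose that, whenever all rows except $r$ rows of one cell are held fixed, $F$ is a power series in those $r$ rows with $\|\cdot\|_{(8)}\le B$, where $B>0$. Then some $x^*\in\mathcal X$ has fewer than $r$ distinct rows in each cell and satisfies
\[
\max_{\mathcal X}F\le F(x^*)+5Bqm\,2^{-d}.
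\]
\end{lemma}

\noindent\textbf{Proof.} Let $x^*$ maximize
\[
F(x)-\frac{5B}{d+1}\sum_{j=1}^q\sum_{a=1}^m x_{ja}^{d+1}
\]
over $\mathcal X$. The second term is at most $5Bqm2^{-d-1}$ in absolute value, which gives the stated inequality. Suppose that a cell contains $r$ distinct rows, say $x_1^*,\dots,x_r^*$. Hold the other rows at $x^*$, and write $F=\sum_\alpha h_\alpha x^\alpha$ as a series in $x_1,\dots,x_r$.

We claim that there are power series $H_1,\dots,H_m$ in a single row $z\in\R^m$ such that
\begin{equation}\label{common}
\frac{\partial F}{\partial x_{ja}}(x^*)=H_a(x_j^*)\quad(j\le r,\ a\le m),\qquad\|H_a\|_{(1)}\le B.
\end{equation}
By symmetry, each monomial of $F$ may be replaced by its average over permutations of the $r$ rows. Consider a monomial of degree $k\ge1$ that involves exactly $l\le\min(k,r)$ rows, with exponent vectors $\alpha_1,\dots,\alpha_l$. Put $(r)_l=r(r-1)\cdots(r-l+1)$. Its average is
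\begin{equation}\label{cycles}
\frac1{(r)_l}\sum_{j_1,\dots,j_l\text{ distinct}}\ \prod_{i=1}^lx_{j_i}^{\alpha_i}
=\frac1{(r)_l}\sum_{\tau\in\mathfrak S_l}\operatorname{sgn}(\tau)\prod_{Z\text{ a cycle of }\tau}\ \sum_{j=1}^rx_j^{\alpha_Z},
\end{equation}
where $\alpha_Z=\sum_{i\in Z}\alpha_i$. The identity holds because $\sum_\tau\operatorname{sgn}(\tau)\prod_i1\{j_i=j_{\tau(i)}\}$ is the determinant of the matrix $(1\{j_i=j_{i'}\})_{i,i'}$. This determinant is one for distinct indices and zero otherwise.

Differentiate \eqref{cycles} in $x_{ja}$ at $x^*$. In each term of the product rule, one factor becomes $\partial z^{\alpha_Z}/\partial z_a$ evaluated at $z=x_j^*$. The other factors are numbers that do not depend on $j$ and are at most $r$ in absolute value. The derivative is therefore the value at $x_j^*$ of a polynomial that does not depend on $j$. Let $\mathrm{cyc}(\tau)$ be the number of cycles of $\tau$. Since $\sum_\tau r^{\mathrm{cyc}(\tau)}=r(r+1)\cdots(r+l-1)$, the $\|\cdot\|_{(1)}$ norm of this polynomial is at most
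\[
\frac{k}{(r)_l}\sum_\tau r^{\mathrm{cyc}(\tau)-1}
\le k\prod_{i=0}^{l-1}\frac{r+i}{r-i}
\le k\prod_{i=0}^{l-1}\frac{l+i}{l-i}
=k\binom{2l-1}{l}\le8^k .
\]
Summing over monomials with the weights $h_\alpha$ proves \eqref{common}. Termwise differentiation is valid because the series converges absolutely at radius $8$.

Now take $z\in\{x_1^*,\dots,x_r^*\}$ and $a\le m$. By optimality, either $z_a^2=1/4$ or $z_a^d=H_a(z)/(5B)$. In both cases $(z_a^2-1/4)\{z_a^d-H_a(z)/(5B)\}=0$, that is,
\begin{equation}\label{reduce}
z_a^{d+2}=G_a(z),\qquad G_a(z)=\frac{z_a^d}4+\Big(z_a^2-\frac14\Big)\frac{H_a(z)}{5B},\qquad\|G_a\|_{(1)}\le\frac12 .
\end{equation}
There are only $r-1$ monomials in $z$ with all exponents at most $d+1$. Hence some nonzero signed measure $\nu$ on the $r$ points annihilates all of them. Let $\kappa=\sup_\gamma|\int z^\gamma\,d\nu|$ over all monomials, which is finite. Any other monomial has the form $z^{\gamma'}z_a^{d+2}$, so \eqref{reduce} bounds the absolute value of its integral by $\kappa/2$. Thus $\kappa\le\kappa/2$, and $\nu$ annihilates all polynomials. Polynomials interpolate arbitrary values at distinct points, so $\nu=0$, a contradiction. \qed

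\medskip
Let $P_c$ be the law of the complete source and target samples under an array $c$. Put $\bar P_c=|\G|^{-1}\sum_\sigma P_{\sigma c}$ and $P_\Pi=\sum_c\Pi(c)P_c$.

\begin{lemma}\label{lem2}
Under \ref{a1} and \ref{a2}, $\KL(\bar P_b\,\|\,P_\Pi)\le CN(b)L^{4K^2+2K+1}$.
\end{lemma}

\noindent\textbf{Proof.} Put $m=2K$. We use repeatedly that $|\Phi^\top\beta|$ is at most a sum of $K$ terms $|O^\top v|$ with $\|v\|_2\le\|\beta\|_2$. It is therefore sub-Gaussian with norm at most $C\|\beta\|_2$.

\emph{Step 1: the weights.} An orbit in $\mathcal B$ with $|c|=k$ is specified by $k$ triples, each consisting of a class, a profile and a multiplicity. There are at most $\{q^2(4RT^3+1)^m\}^k=(e^\lambda/2)^k$ such orbits. The unnormalized weights in \eqref{prior} therefore sum to at most one, and
\begin{equation}\label{dominate}
P_\Pi\ge e^{-\lambda|c|}\bar P_c\qquad\text{for all }c\in\mathcal B .
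\end{equation}

\emph{Step 2: the cells.} Set $B=4+\{qm(R+2)^2+2R^2\}^2$. Let $d$ be the least positive integer with $5Bqm2^{-d}\le T^{-2}$, so that $d\le CL$. Put $r=(d+2)^m+1$. For a column $a\le m$ of the array, let $n_a$ be $n_s$ or $n_t$ according to its site, and put
\[
w_a=1\big/(8Mrm\sqrt{n_a}).
\]
Tile $\R^m$ by half-open rectangles with sides $w_a$. Place two covariates in the same cell if they have the same class and their profiles lie in the same rectangle. There are at most $N(b)(8Mrm+2)^m$ cells. Let $\gamma_j$ be the center of the rectangle containing $b_j$, and define $c(x)_{ja}=\gamma_{ja}+w_ax_{ja}$ for $x\in\mathcal X$. Then $b=c(x)$ for some $x\in\mathcal X$. For an arbitrary event $\Ev$, define
\[
F(x)=\bar P_{c(x)}(\Ev)-\big(\|c(x)\|_2^2-\|b\|_2^2\big)^2 .
\]
This function is continuous and invariant under permutations within cells.

\emph{Step 3: the power series.} Stack all outcomes as $Xc+\varepsilon$, where $X$ is the block-diagonal design matrix of the two samples and $c$ is read as a vector. For any arrays $c$ and $v$,
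\[
P_{c+v}(\Ev)=E_c\big[1_\Ev\exp(\varepsilon^\top Xv-\|Xv\|_2^2/2)\big].
\]
Let $v$ be supported on $r$ rows. Index its $rm$ free entries by $i$, and write $v_i=w_ix_i$, where $w_i$ and $n_i$ refer to the array column of entry $i$. Let $X_i$ be the corresponding column of $X$, and put $u_i=X_i/(M\sqrt{n_i})$. As a series in $x$, the exponential has $\|\cdot\|_{(8)}$ norm at most
\[
\exp\Big\{\frac1{rm}\sum_i|\varepsilon^\top u_i|+\frac12\Big(\frac1{rm}\sum_i\|u_i\|_2\Big)^2\Big\}
\le\frac1{rm}\sum_i\exp\big\{|\varepsilon^\top u_i|+\|u_i\|_2^2/2\big\},
\]
by convexity. Conditioning on $X$ bounds the expectation of the $i$th summand by $2E\exp(\|u_i\|_2^2)$. Now $\|u_i\|_2^2$ is at most the average of $O_j^2/M^2$ over one site, for some $j$. Jensen's inequality and \ref{a2} thus bound this expectation by $4$.

By Fubini's theorem, $P_{c+v}(\Ev)$ is a series in $x$ of norm at most $4$. This holds for every base array $c$ and every choice of $r$ rows, so it also holds after averaging over $\G$. The squared term in $F$ has norm at most $B-4$, because $|\gamma_{ja}|+8w_a\le R+2$. Hence Lemma \ref{lem1} applies.

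\emph{Step 4: comparison of probabilities.} Lemma \ref{lem1} gives an array $c^*$ with
\[
|c^*|\le k^*:=N(b)(8Mrm+2)^m\,r\le CN(b)L^{m^2+m}
\]
and
\[
\bar P_b(\Ev)\le\bar P_{c^*}(\Ev)-\big(\|c^*\|_2^2-\|b\|_2^2\big)^2+T^{-2}.
\]
The squared term is consequently at most $2$, so $\|c^*\|_2^2\le2R^2+2\le4R^2$. Round the entries of $c^*$ toward zero to $T^{-3}\mathbb Z$. This gives $c\in\mathcal B$ with $|c|\le k^*$. For every $\sigma$,
\[
\KL(P_{\sigma c^*}\,\|\,P_{\sigma c})\le C(n_s+n_t)qT^{-6}\le CT^{-5}.
\]
Pinsker's inequality and \eqref{dominate} now give
\begin{equation}\label{events}
\bar P_b(\Ev)\le e^{\lambda k^*}P_\Pi(\Ev)+CT^{-2}\qquad\text{for every event }\Ev .
\end{equation}
The array $c$ depends on $\Ev$, but $k^*$ does not.

\emph{Step 5: the divergence.} Take $\Ev=\{d\bar P_b/dP_\Pi>2e^{\lambda k^*}\}$. The first term on the right of \eqref{events} is then at most $\bar P_b(\Ev)/2$, so $\bar P_b(\Ev)\le CT^{-2}$. By \eqref{dominate}, $P_\Pi\ge e^{-\lambda J}P_0$. The function $y\mapsto y(\log_+y)^2$ is convex, so
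\[
\int\Big(\log_+\frac{d\bar P_b}{dP_0}\Big)^2d\bar P_b
\le\max_\sigma\int\Big(\log\frac{dP_{\sigma b}}{dP_0}\Big)^2dP_{\sigma b}\le CT^2 .
\]
The last bound holds because the logarithm is a sum of $n_s+n_t$ terms $\varepsilon\,\Phi^\top\beta+(\Phi^\top\beta)^2/2$, each with bounded second moment. Split the divergence over $\Ev$ and its complement, and apply the Cauchy--Schwarz inequality on $\Ev$. This gives
\[
\KL(\bar P_b\,\|\,P_\Pi)\le\log2+\lambda k^*+\lambda J+C .
\]
Since $J\le N(b)$ and $\lambda\le CL$, the lemma follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} Draw $\sigma$ uniformly from $\G$ and generate the data under $\sigma b$. Expectations refer to this experiment, together with $I$ and a new target patient. Write $\beta=\sigma\beta_t$ and $\mu_i=E(\beta\mid\D_i)$. Let $\pi_i^*(o)$ maximize $\Phi(o,a)^\top\mu_i$ over $a$. These are the Bayes procedures in this experiment, so they attain $\Ms_i^*(b)$ and $\Rg_i^*(b)$. Both quantities are nonincreasing in $i$.

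We first compare $\hat\beta^{(i)}$ with $\mu_i$ by the chain rule argument of \citet{barron} and \citet{yang}. Given $\D_i$ and a new pair $(O,A)$, the law of the new outcome under either $\bar P_b$ or $P_\Pi$ is a mixture of Gaussian laws over the corresponding posterior. The two means are $\Phi^\top\mu_i$ and $\Phi^\top\hat\beta^{(i)}$. Let $e_i\ge0$ be the expected divergence of the first predictive law from the second. The chain rule and the data processing inequality give
\begin{equation}\label{chain}
\sum_{i=n}^{n_t-1}e_i\le\KL(\bar P_b\,\|\,P_\Pi).
\end{equation}

Choose $\tau=C\sqrt L$ so that $E(Y^21\{|Y|>\tau\})\le T^{-1}$ under every target coefficient vector of norm at most $2R$. Both posteriors are supported on such vectors and are independent of the new $(O,A)$. By Jensen's inequality, clipping $Y$ to $[-\tau,\tau]$ changes either predictive mean by at most $T^{-1}$ in mean square. By Pinsker's inequality, the two clipped means differ by at most $2\tau^2e_i$ in mean square. Therefore
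\[
E\{\Phi^\top(\hat\beta^{(i)}-\mu_i)\}^2\le6\tau^2e_i+6T^{-1}.
\]
Averaging over $i$ and using \eqref{chain} and Lemma \ref{lem2}, we obtain
\begin{equation}\label{close}
E\{\Phi^\top(\hat\beta_t-\mu_I)\}^2\le C\Delta .
\end{equation}
Because $\mu_i$ is a conditional mean,
\[
\bar\Ms(\hat\beta_t,b)=E\{\Phi^\top(\mu_I-\beta)\}^2+E\{\Phi^\top(\hat\beta_t-\mu_I)\}^2\le\Ms_n^*(b)+C\Delta,
\]
which is \eqref{mse}.

Next, put $\rho=\bar\Rg(\hat\pi_t,b)$ and $\rho^*=E\,\Rg_I^*(b)$, so that $\rho^*\le\min\{\rho,\Rg_n^*(b)\}$. We may assume $\rho>0$. Let $W=\max_a|\Phi(O,a)^\top(\hat\beta_t-\mu_I)|$. By \ref{a3} and \eqref{close}, $EW^2\le C\Delta$. Conditioning on the data and using that $\hat\pi_t$ maximizes the fitted $Q$-function, we get
\begin{align}
\rho-\rho^*&=E\big[\{\Phi(O,\pi_I^*(O))-\Phi(O,\hat\pi_t(O))\}^\top\mu_I\big]\label{excess}\\
&\le2E\big[W\,1\{\hat\pi_t(O)\ne\pi_I^*(O)\}\big]
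\le C\Delta^{1/2}P\{\hat\pi_t(O)\ne\pi_I^*(O)\}^{1/2}.\nonumber
\end{align}
We bound the last probability by the usual margin argument \citep{tsybakov,qian}. If a rule has averaged regret at most $\rho$, then \eqref{margin} and Markov's inequality show that it differs from $\pi^o$ with probability at most $C_0\epsilon^\eta+\rho/\epsilon$. Apply this to both rules with $\epsilon=\rho^{1/(1+\eta)}$, and put $\vartheta=\eta/(2+2\eta)<1/2$. Then
\[
\rho-\rho^*\le C\Delta^{1/2}\rho^\vartheta\le C\Delta^{1/2}\{(\rho^*)^\vartheta+(\rho-\rho^*)^\vartheta\}.
\]
Considering which of the two terms in braces is larger gives
\[
\rho-\rho^*\le C\Delta^{1/2}(\rho^*)^\vartheta+C\Delta^{1/(2-2\vartheta)}.
\]
Since $1/(2-2\vartheta)=(1+\eta)/(2+\eta)$, this proves \eqref{regret}.

Under \ref{a4}, relabeling data generated under $b$ by $\sigma$ produces data generated under $\sigma b$. The prior $\Pi$ is invariant, so its posterior mean is equivariant. The law of the new patient is also invariant. Hence the two risks of URT are constant on orbits, which proves the last assertion. \qed

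\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.} With $\eta=0$, Theorem \ref{thm1} gives $\bar\Rg(\hat\pi_t,b)\le\bar\Rg(\tilde\pi,b)+C\Delta(b)^{1/2}$. For (a), integrate this inequality and use the invariance of $\nu$ and Jensen's inequality. For (b), both regrets are constant on orbits. For (c), the regret of URT is constant on orbits, and $\bar\Rg(\tilde\pi,b)\le\sup_\Theta\Rg(\tilde\pi,\cdot)$ for $b\in\Theta$. \qed

\medskip
\noindent\textbf{Proof of the bounds in Remarks 3 and 4 of Section \ref{sec2}.} Write $N=N(b)$ and choose one covariate from each occupied box. At most $N/4$ of them have $\|\beta_{s,j}\|_2^2>4R^2/N$, and the same holds for the target. Counting the boxes available to the others gives
\[
N/2\le CJ\big(1+\sqrt{n_s/N}\big)^K\big(1+\sqrt{n_t/N}\big)^K .
\]
Hence $N$ is at most $CJ$ times the largest of $1$, $(n_s/N)^{K/2}$, $(n_t/N)^{K/2}$ and $(n_sn_t)^{K/2}/N^K$. This implies \eqref{box}.

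For Remark 4, round $b$ toward zero to $c\in\mathcal B$. Since $\Pi(c)\ge e^{-\lambda q}/q!$,
\[
\KL(P_b\,\|\,P_\Pi)\le\KL(P_b\,\|\,P_c)+\log\{1/\Pi(c)\}\le CqL .
\]
Repeating the derivation of \eqref{close} with $P_b$ in place of $\bar P_b$ and with $\mu_i=\beta_t$ gives $\Ms(\hat\beta_t,b)\le CpL^2/\ell$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} Let $c_0$ be the mean absolute value of a standard normal variable. In this model $V(\pi^o)=c_0\|\beta_t\|_2$, so every regret is at most $2$. The linear rule based on $v$ has value $c_0v^\top\beta_t/\|v\|_2$, where $v/\|v\|_2$ is read as zero if $v=0$. The variables $\Phi_jY$ have bounded sub-exponential norms. By Bernstein's inequality and a union bound, there is an absolute constant $C_1\ge1$ such that, for any $k\ge L$ patients at a site with coefficients $\beta$,
\begin{equation}\label{bern}
P\big\{\|E_k(\Phi Y)-\beta\|_\infty>C_1\sqrt{L/k}\big\}\le T^{-2}.
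\end{equation}

\emph{Upper bound.} Use the notation of the proof of Theorem \ref{thm1}, with $\Delta=NL^8/n$. It suffices to bound $\rho-\rho^*$. We already have $\rho-\rho^*\le\min(2,C\Delta^{1/2})$ and $N\le p$. Putting $k_0=n_s^{1/3}$, it remains to prove
\begin{equation}\label{goal}
\rho-\rho^*\le CL^9\sqrt{k_0/n}.
\end{equation}
This is trivial if $n<L$, so assume $n\ge L$. Define
\[
\tau_t=C_1\sqrt{L/n},\qquad h^2=\sum_j\beta_{t,j}^2\,1\{|\beta_{t,j}|\ge3\tau_t\},\qquad u=nh^2 .
\]
Choose one covariate from each occupied box. At least half of them satisfy both $|\beta_{s,j}|\le2/\sqrt N$ and $|\beta_{t,j}|\le\max(3\tau_t,2h/\sqrt N)$. Therefore $N\le C(1+\sqrt{n_s/N})(\sqrt L+\sqrt{u/N})$, which gives
\begin{equation}\label{local}
N\le C\sqrt L\,\big(k_0+k_0^{3/4}u^{1/4}+u^{1/3}\big).
\end{equation}
If $u\le k_0$, then $N\le C\sqrt L\,k_0$, and \eqref{goal} follows from $\rho-\rho^*\le C\Delta^{1/2}$.

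Suppose that $u>k_0$. Then \eqref{local} gives $N\le C\sqrt{Lk_0u}$, and $h\ge n^{-1/2}$. We show that $\|\mu_i\|_2$ is rarely much smaller than $h$. Let $Z=E_n(\Phi Y)$ over the first $n$ target patients, and put $v_j=Z_j1\{|Z_j|\ge2\tau_t\}$. On the event $\|Z-\beta\|_\infty\le\tau_t$ we have $v^\top\beta\ge\|v\|_2^2/2$ and $\|v\|_2\ge2h/3$, so $v^\top\beta/\|v\|_2\ge h/3$. For $i\ge n$, let $\zeta_i$ be the conditional probability given $\D_i$ that this event fails. Then
\[
\|\mu_i\|_2\ge E\big(v^\top\beta/\|v\|_2\ \big|\ \D_i\big)\ge h/3-2\zeta_i .
\]
By \eqref{bern}, $E\zeta_i\le T^{-2}$. Markov's inequality gives $P(\|\mu_i\|_2<h/6)\le12/(hT^2)\le12/T$.

For $\mu\ne0$ and any $y$, we have $\|\mu\|_2-\mu^\top y/\|y\|_2\le2\|y-\mu\|_2^2/\|\mu\|_2$. This is immediate for $y=0$. Otherwise it holds because the two normalized vectors are at distance at most $2\|y-\mu\|_2/\|\mu\|_2$. Combining this with \eqref{excess} and \eqref{close}, and using $E\Phi\Phi^\top=I_p$, we obtain
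\[
\rho-\rho^*=c_0E\Big(\|\mu_I\|_2-\frac{\mu_I^\top\hat\beta_t}{\|\hat\beta_t\|_2}\Big)
\le\frac{C\Delta}{h}+\frac CT
=\frac{CNL^8}{\sqrt{nu}}+\frac CT
\le CL^9\sqrt{\frac{k_0}n}.
\]
This proves \eqref{goal}.

\emph{Lower bound.} We use Assouad's method. Put $\tau_s=C_1\sqrt{L/n_s}$, and suppose first that $3\tau_s\le1$, which implies $n_s\ge L$. Let $k\ge1$ be the largest integer with $k\le\min(p,n)$ and $9\tau_s^2k^3\le1$. For $\xi\in\{-1,1\}^k$, define $b^\xi$ by
\[
\beta_{s,j}=3\tau_sj,\qquad\beta_{t,j}=\frac{\xi_j}{4\sqrt n}\qquad(j\le k),
\]
with all other coefficients zero. Both vectors have norm at most one, and $\|\beta_t\|_2=h_0:=\sqrt{k/n}/4$.

Under any relabeling, the oracle can round $\hat\beta_{s,j}/(3\tau_s)$ to the nearest integer and look up the corresponding target coefficient. By \eqref{bern}, it recovers the whole target vector with probability at least $1-T^{-2}$. Since $T\ge6$,
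\[
\Rg_n^*(b^\xi)\le2c_0h_0T^{-2}\le0.1\,c_0h_0 .
\]

Now draw $\xi$ uniformly. The source law does not depend on $\xi$. Two sign vectors that differ in one entry give laws of the $2n$ target patients with divergence $1/4$. The quantity $E|E(\xi_j\mid\D_{2n})|$ is the total variation distance between the laws of $\D_{2n}$ given $\xi_j=1$ and given $\xi_j=-1$. By convexity and Pinsker's inequality, it is at most $8^{-1/2}$. Hence $E\{E(\xi_j\mid\D_{2n})\}^2\le8^{-1/2}$, and
\[
E\|E(\beta_t\mid\D_{2n})\|_2\le8^{-1/4}h_0\le0.6\,h_0 .
\]
Any rule $\pi$ has value $y^\top\beta_t$, where $y=E\{\pi(O)O\}$ satisfies $\|y\|_2\le c_0$. Every procedure therefore has average value at most $0.6\,c_0h_0$, and so has regret at least $0.4\,c_0h_0$ at some $b^\xi$. Thus $\Gamma\ge0.3\,c_0h_0$. Since $k\ge c\min\{p,n,(n_s/L)^{1/3}\}$, we conclude that $\Gamma\ge cL^{-1/6}\omega$.

Finally, suppose that $3\tau_s>1$. Then $n_s\le CL$ and $\omega\le CL^{1/6}n^{-1/2}$. Take $\beta_s=0$ and $\beta_t=\pm(1,\dots,1)^\top/(4\sqrt{np})$. Both arrays are fixed by every relabeling, so the oracle regret is zero. The preceding argument with a single sign gives $\Gamma\ge cn^{-1/2}\ge cL^{-1/6}\omega$. \qed

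\end{document}
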